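# HOW CLOSE CAN A HARMFUL TEACHER BE? SHARP COLLAPSE THRESHOLDS FOR POPULATION FITS IN PRIVILEGED DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy self-distillation trains a student on its own reasoning traces against a teacher with privileged information. A recent analysis shows that this can improve the student's final-answer *prediction* while destroying its *execution* of the reasoning. The teachers in that analysis stop early, and their likelihood ratios to the base model are not bounded uniformly in the depth. We determine how far the separation extends to teachers that stay close to the base model.

We study exact population fits of a tabular readout on stage-indexed features. The frozen teacher reweights the base model's complete trajectories by factors in $[1,e^\beta]$ and supplies the labels with probability $\rho$. Suppose that, outside a bounded number of stages, it changes each token probability by a sufficiently small relative amount. Then every smooth $f$-divergence has the same threshold,
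$$\rho=\frac12+\frac{2\pi^2}{\beta^2}.$$
Below it, the student's Hellinger distance from the base model is at most a constant times the teacher's, at every depth. Above it, there are lookup tasks on which completion and accuracy fall from $1-\varepsilon$ to $\varepsilon$. On these tasks prediction improves, and the teacher is never less likely to finish than the base model. Without the per-token restriction, the threshold as $\beta\to\infty$ is asymptotic to $\pi/(2\beta)$ for forward KL and to $(\log\beta)/\beta$ for reverse KL. Distillation on teacher-generated prefixes is stable for every $\beta$ and $\rho$.

## 1 INTRODUCTION

In on-policy self-distillation, a model generates reasoning traces and is supervised token by token by a privileged version of itself (Zhao et al., 2026). The procedure can make thinking models worse (Kaur et al., 2026). Anonymous (2026) explains this by distinguishing **prediction**, the quality of the answer once the reasoning is finished, from **execution**, the probability of finishing it. If a teacher that answers at once supplies a fraction $\rho$ of the labels, the student completes $d$ steps with probability $(1-\rho)^d$, even as its prediction improves.

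This explanation suggests a remedy: use a teacher that does not stop early, and keep its trajectory probabilities within a constant factor $e^\beta$ of the base model's. In the constant-hazard model of that paper, the second condition alone suffices. Completion can then shrink by at most a factor $e^{-\rho\beta}$, whatever the depth (Section 4.1). We ask whether this protection holds in general.

It holds only up to a threshold. A student with a local readout gives the same output on prefixes that the teacher can tell apart. What it learns at one stage changes which prefixes are pooled at the next. Above the threshold this feedback can sustain itself, and a small fraction of the tasks can bias the student on all the others. Our contributions, all for the population model of Section 3, are as follows.

1. **An exact threshold.** For teachers whose influence on each token is small outside a bounded number of stages, stability gives way to collapse at $\rho=\frac12+2\pi^2/\beta^2$, for every smooth $f$-divergence (Theorem 1). At $\rho=1$ the critical strength is $\beta=2\pi$.
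2. **Asymptotically sharp thresholds without the per-token restriction.** For large $\beta$, the threshold is $(1+o(1))\pi/(2\beta)$ for forward KL and $(1+o(1))(\log\beta)/\beta$ for reverse KL (Theorem 2).
3. **Collapse needs both student collection and forgetting.** With a teacher of bounded strength, removing either one restores stability (Theorem 3).

## 2 RELATED WORK

### 2.1 Privileged Teachers and On-Policy Fits

Training on learner-generated states underlies DAgger (Ross et al., 2011) and generalized knowledge distillation (Agarwal et al., 2024). A student that lacks the teacher's information learns an average of teacher policies (Weihs et al., 2021). With access to its history, such a student can benefit from on-policy training (Swamy et al., 2022). Di et al. (2026) compare the arithmetic and geometric averages produced by forward and reverse KL.

The closest work is Anonymous (2026). We take from it the lookup task, the local readout, the self-consistent fit, the three protocols and the evaluation metrics. Agrawal et al. (2026) show that a distillation step toward a better teacher can lower reward. They also give a two-step problem where token-local gradients reach reward $1/3$ and sequence-level gradients reach $2/5$. These examples establish that harm is possible. We locate the boundary between bounded harm and total collapse.

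### 2.2 Horizon Dependence and Betting

Density ratios between learner and expert govern covariate shift in imitation (Spencer et al., 2021), and trajectory-level Hellinger bounds give horizon-free guarantees for behavior cloning (Foster et al., 2024). We bound only the ratio between teacher and base model. Whether the fitted student inherits any such closeness is the question.

Our constructions read the teacher's likelihood ratio as a gambler's wealth, following Kelly (1956). The term $\frac12$ reflects the familiar fact that, for a small edge, twice the Kelly bet gives zero growth (Thorp, 2006). Our potential uses the logarithm of a Dirichlet eigenfunction, a device familiar from confined Brownian motion (Knight, 1969) and robust growth optimization (Kardaras & Robertson, 2012).

## 3 PROBLEM SETUP

**What the student can represent.** An instance has a finitely supported task $X$, a finite vocabulary and stages $t=0,\dots,K-1$. The prefix at stage $t$ is $h_t$. Trajectories that have answered are padded with blanks. The readout sees a feature $F_t=F(X,h_t)$, which includes $t$. The base model is a table $p_0(\cdot\mid F)$, and a student is any table with the same supports.

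**What the teacher knows.** Write $P_0$, $Q$ and $\hat P$ for the laws of $(X,h_K)$ under the base model, the teacher and the fitted student. A teacher has *strength* $\beta$ if
$$Q(h_K\mid X)\propto P_0(h_K\mid X)\,e^{\beta R(X,h_K)}\quad\text{for some }R\text{ with values in }[0,1].$$
These are the optimal policies of KL-regularized reward maximization (Korbak et al., 2022). With $V(X,h)=\mathbb E_0[e^{\beta R}\mid X,h]$, the teacher's next-token law is
$$q(v\mid X,h_t)=p_0(v\mid F_t)\,\frac{V(X,h_tv)}{V(X,h_t)}.\tag{3.1}$$
The *answer teacher* is the one for which $R$ indicates a correct answer. A teacher is *$(\delta,k)$-gradual* if $|\log(q/p_0)|\le\delta$ at every prefix and supported token, except at $k$ or fewer stages.

**What distillation fits.** The loss sums $D_f(\tilde q\|p)=\sum_vp_vf(\tilde q_v/p_v)$ over visited prefixes. The label $\tilde q$ is $q$ when a privilege bit $B\sim\mathrm{Bernoulli}(\rho)$ equals one, and $p_0$ otherwise. We take $0<\rho\le1$. We call $f$ *smooth* if $f\in C^3(0,\infty)$, $f''>0$ and $f(1)=0$. This covers forward KL, reverse KL and Jensen–Shannon divergence.

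| Protocol | Prefixes come from | Labeling bit |
|---|---|---|
| ON | the fitted student | independent |
| RETAIN | $Q$ with probability $\rho$, otherwise $P_0$ | the collection bit |
| RELABEL | the same mixture | independent |

The prefix law is held fixed during minimization. Each fit exists and is unique on reachable features. For ON, this follows by applying Lemma C.1 one stage at a time.

**Lookup instances.** The input contains independent uniform permutations $T_1,\dots,T_K$ of $[M]$ and a uniform state $S_0$. The model should report $S_j=T_j(S_{j-1})$ for $j<K$ and then answer $Y=S_K$. We make two additions to this task. The input includes a finite *type*, independent of the tables and $S_0$. Also, each of the first $K-2$ reports carries a bit, such as a choice between two phrasings. The feature consists of the stage, the current lookup value, and a tag computed from the type and the earlier bits.

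Completion $P_{\rm complete}$ is the probability of making all $K-1$ reports correctly. Free accuracy $A_{\rm free}$ is the probability that the first answer is $Y$. Forced accuracy $A_{\rm forced}$ is the accuracy when early answers are suppressed.

**Stability and collapse.** Let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, and fix $f,\beta,\rho$. A protocol is *stable* over a class of teachers of strength $\beta$ if one constant $C$ gives
$$H^2(\hat P,P_0)\le C\,H^2(Q,P_0)\tag{3.2}$$
on all instances, of every depth, with a teacher in that class.

This bound controls accuracy. If the base model has error $e_0$, the answer teacher satisfies $H^2(Q,P_0)\le\chi^2(Q\|P_0)\le e^{2\beta}e_0$. A stable student then has error at most $(1+e^\beta\sqrt C)^2e_0$.

We say that ON *collapses* if, for every $\varepsilon\in(0,\frac12)$, there is a lookup instance of depth $O(\varepsilon^{-1}\log\varepsilon^{-1})$ on which the answer teacher of strength $\beta$ has the following properties.

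- The base model has $P_{\rm complete},A_{\rm free}\ge1-\varepsilon$, and $H^2(Q,P_0)\le\varepsilon$.
- From every prefix, the teacher is at least as likely to complete as the base model.
- The ON fit has strictly higher $A_{\rm forced}$ than the base model, but $P_{\rm complete},A_{\rm free}\le\varepsilon$.

The constant in the depth may depend on every parameter except $\varepsilon$. Collapse rules out (3.2).

## 4 MAIN RESULTS

Section 4.1 treats gradual teachers, Section 4.2 removes that restriction, and Section 4.3 compares protocols. Complete proofs are in the appendices.

### 4.1 An Exact Threshold for Gradual Teachers

In Setting 3 of Anonymous (2026), the base model and teacher continue with probabilities $c_0>c_1$ at each of $d$ steps. Strength $\beta$ forces $(c_1/c_0)^d\ge e^{-\beta}$. The student's completion is therefore
$$((1-\rho)c_0+\rho c_1)^d\ge(c_0^{1-\rho}c_1^\rho)^d\ge e^{-\rho\beta}c_0^d.$$
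Collapse at bounded strength thus requires a different mechanism. Our first result says when one exists.

**Theorem 1 (Threshold for gradual teachers).** *Fix a smooth $f$, $\beta>0$ and $0<\rho\le1$, and put*
$$\boxed{\rho_*(\beta)=\frac12+\frac{2\pi^2}{\beta^2}.}$$

*(i) Stability. If $\rho<\rho_*(\beta)$, there is $\delta=\delta(f,\beta,\rho)>0$ such that, for each $k$, ON is stable over the $(\delta,k)$-gradual teachers of strength $\beta$.*

*(ii) Collapse. If $\rho>\rho_*(\beta)$, then for every $\delta>0$, ON collapses with $(\delta,2)$-gradual teachers.*

The two terms have separate origins. Suppose the teacher changes a token's probability by a small relative amount $g$. The student changes it by about $\rho\,\mathbb Eg$, where the average is over prefixes with the same feature. Under the student, this token contributes a drift proportional to $\rho(\mathbb Eg)^2-\frac12\mathbb Eg^2$ to $\log V$. For $\rho<\frac12$, all influence uses up some of $\log V$, which lies in $[0,\beta]$. For $\rho>\frac12$, following the teacher can replenish it. The term $2\pi^2/\beta^2$ is the extra privilege needed to keep this process away from the ends of the interval.

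Consequently, sufficiently gradual teachers are safe for every $\rho$ when $\beta<2\pi$, and for every $\beta$ when $\rho\le\frac12$. Since the local loss is $\rho D_f(q\|p)+(1-\rho)D_f(p_0\|p)$, the latter condition amounts to anchoring to the base model with at least half the weight.

### 4.2 How Large Token-Level Changes Lower the Threshold

A teacher may also concentrate its strength on single tokens. The choice of divergence then matters. Put
$$\rho_{\rm fwd}(\beta)=\frac{\pi}{2\beta+12},\qquad\rho_{\rm rev}(\beta)=\frac1\beta\log\frac{\beta}{1-e^{-\beta}}.$$

**Theorem 2 (Thresholds for arbitrary teachers).** *Let the loss be forward or reverse KL, and let $\rho_\circ$ be $\rho_{\rm fwd}$ or $\rho_{\rm rev}$, respectively.*

*(i) Stability. For every $\beta>0$ and $\rho<\rho_\circ(\beta)$, ON is stable over all teachers of strength $\beta$.*

*(ii) Collapse. For every $r>1$ and all sufficiently large $\beta$, ON collapses whenever $r\rho_\circ(\beta)\le\rho\le1$.*

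Thus no fixed $\rho>0$ is safe at all strengths for either loss. For strong teachers, reverse KL tolerates a privilege probability about $(2/\pi)\log\beta$ times larger than forward KL does.

### 4.3 Why Collection and Memory Both Matter

Say that the readout has *perfect recall* if $F_t$ determines all earlier features and tokens.

**Theorem 3 (Stability without feedback).** *For every smooth $f$, $\beta>0$ and $0<\rho\le1$, RETAIN and RELABEL are stable over all teachers of strength $\beta$. So is ON, on instances with perfect recall.*

In Theorem 3 of Anonymous (2026), ON and RELABEL produce the same fit. On our collapse instances, ON has accuracy at most $\varepsilon$ and RELABEL has accuracy $1-O(\varepsilon)$. The two use the same teacher, labeling rule and readout.

## 5 CONCLUSION AND LIMITATIONS

The prediction–execution separation requires neither a teacher that stops early nor one that is far from the base model. For gradual teachers of bounded strength, worst-case collapse begins at $\rho=\frac12+2\pi^2/\beta^2$.

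Our results concern frozen teachers and exact population fits with independent rows for each stage and feature. The collapse instances are designed for the given $f,\beta,\rho$, and their teacher uses prefix information that the readout discards. We make no claim about how often natural tasks behave this way. Stability bounds the harm but does not promise improvement, and its constants may be large. We leave open the equality case of Theorem 1 and the exact thresholds of Theorem 2 at finite $\beta$.

# APPENDIX

## A THEORETICAL SETTINGS

### A.1 Notation

The constant $C$ may change between occurrences but never depends on the instance. Without changing the fits, normalize $f'(1)=0$ and $f''(1)=1$. Put $\ell(y)=yf'(y)-f(y)$. Then $\ell\in C^2$, $\ell'>0$, $\ell(1)=0$ and $\ell'(1)=1$. Forward KL has $\ell(y)=y-1$, and reverse KL has $\ell(y)=\log y$.

Let $x_t=\log V(X,h_t)\in[0,\beta]$. At stage $t$, write
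$$p_v=p_0(v\mid F_t),\qquad q_v=p_v(1+g_v),\qquad\hat p_v=p_v(1+\hat g_v).$$
Put $\|y\|^2=\sum_vp_vy_v^2$ and $\chi_t=\|g\|^2$. By (3.1), token $v$ moves $x_t$ to $x_t+\log(1+g_v)$, and $\sum_vp_vg_v=0$. The vector $\hat g$ depends only on $F_t$.

The process $Z_t=e^{x_t-x_0}\in[e^{-\beta},e^\beta]$ is a $P_0$-martingale with $Z_K=dQ/dP_0$. Let $\mathcal D=\mathbb E_0(Z_K-1)^2$. Factoring $Z_K-1$ and using orthogonality of martingale increments give, respectively,
$$\mathcal D\le4e^\beta H^2(Q,P_0),\qquad\sum_t\mathbb E_0\chi_t=\sum_t\mathbb E_0\Big(\frac{Z_{t+1}}{Z_t}-1\Big)^2\le e^{2\beta}\mathcal D.\tag{A.1}$$
Since $H^2\le\mathrm{KL}$, stability follows once the KL divergence between $\hat P$ and $P_0$, in either order, is at most $C\mathcal D$.

### A.2 A betting problem

A gambler has finitely many coins $j=1,\dots,J$. Coin $j$ is priced at head probability $b_j$ but lands heads with probability $s_j$, where $0<b_j<s_j<1$. In each round the gambler chooses a coin $j$ and a forecast $q\in(0,1)$, using the past and finitely valued private randomness. Wealth is multiplied by $q/b_j$ on heads and by $(1-q)/(1-b_j)$ on tails. The round casts the *vote*
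$$(1-\rho)\nu_j(b_j)+\rho\,\nu_j(q),\qquad\text{where }\nu_j(q)=\ell\Big(\frac q{s_j}\Big)-\ell\Big(\frac{1-q}{1-s_j}\Big),\tag{A.2}$$
on coin $j$. In the distillation instance, $b_j$, $q$ and $s_j$ will be the probabilities of the base model, teacher and student.

A *pump of width $\beta$* is a choice of coins, initial wealth and strategy with two properties:

- Wealth always stays in $(1,e^\beta)$.
- For every $j$, $\liminf_NN^{-1}\mathbb E[\text{total vote on coin }j\text{ in the first }N\text{ rounds}]>0$.

Because $\nu_j(b_j)<0$, the vote at $\rho'>\rho$ is at least $\rho'/\rho$ times the vote at $\rho$. So a pump remains a pump when $\rho$ increases.

## B PROOFS OF THE MAIN THEOREMS

The supporting results are stated and proved in Appendix C. Lemma C.2 turns an increasing potential into stability, and Proposition C.1 turns a pump into collapse.

### B.1 Theorem 1

Both parts use one identity. For a width $\beta'>0$, put $\omega=\pi/\beta'$ and $\rho'_*=\rho_*(\beta')=\frac12+2\omega^2$. On $(0,\beta')$ define
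$$a(x)=\tfrac12+\omega\cot\omega x,\qquad\Psi_\lambda(x)=(\lambda-1)x-2\log\sin\omega x.$$
Then $\Psi_\lambda'=\lambda-2a$ and $\Psi_\lambda''=\rho'_*+2a^2-2a$. Hence, for all real $y$ and $g$,
$$yg\,\Psi_\lambda'+\tfrac12g^2(\Psi_\lambda''-\Psi_\lambda')=(ag-y)^2+y(\lambda g-y)+\tfrac12(\rho'_*-\lambda)g^2.\tag{B.1}$$

*Proof of (i).* Choose $\beta'>\beta$ with $\rho<\rho'_*$. Let $\Psi(x)=\Psi_\rho(x+(\beta'-\beta)/2)$, which is smooth on $[0,\beta]$. Take $\delta\le\beta$. At a nonexceptional stage, let $\mathbb E$ denote expectation under $\hat P$ given $F_t$, and put $\sigma^2=\mathbb E\chi_t$. Lemma C.1, applied to $\tilde g=Bg$, gives
$$|g_v|,|\hat g_v|\le C\delta,\qquad\|\hat g\|\le C\sigma,\qquad\|\hat g-\rho\,\mathbb Eg\|\le C\delta\sigma,$$
with $C$ independent of $\delta$. Expand $\Psi(x_t+\log(1+g_v))$ to second order and use $\sum_vp_vg_v=0$:
$$\begin{aligned}\mathbb E[\Psi(x_{t+1})-\Psi(x_t)]&=\sum_vp_v(1+\hat g_v)\,\mathbb E\big[g_v\Psi'+\tfrac12g_v^2(\Psi''-\Psi')+O(|g_v|^3)\big]\\&\ge\sum_vp_v\,\mathbb E\big[\hat g_vg_v\Psi'+\tfrac12g_v^2(\Psi''-\Psi')\big]-C\delta\sigma^2.\end{aligned}$$
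Apply (B.1) with $y=\hat g_v$ and $\lambda=\rho$, and drop the square. The right side is at least
$$\tfrac12(\rho'_*-\rho)\sigma^2-\|\hat g\|\,\|\rho\,\mathbb Eg-\hat g\|-C\delta\sigma^2\ge\big(\tfrac12(\rho'_*-\rho)-C\delta\big)\sigma^2.$$
For small $\delta$ the coefficient is positive, and Lemma C.2 applies. ∎

*Proof of (ii).* Choose $\beta'<\beta$ and $\lambda$ with $\rho'_*<\lambda<\rho$. Put
$$\alpha=\sqrt{(\lambda-\rho'_*)/2},\qquad G(x)=\frac{\operatorname{sgn}a(x)}{|a(x)|+\alpha},\qquad\operatorname{sgn}0=1.$$
Then $(aG-1)^2=\alpha^2G^2$, so (B.1) with $y=1$ becomes
$$G\Psi_\lambda'+\tfrac12G^2(\Psi_\lambda''-\Psi_\lambda')=\lambda G-1.\tag{B.2}$$

Use one coin, with $b=\frac12$ and $s=(1+\theta)/2$ for a small $\theta>0$. Start at log-wealth $\beta'/2$. At log-wealth $x$, forecast $q=(1+\theta G(x))/2$, so that wealth is multiplied by $1\pm\theta G(x)$.

Let $\Delta(x)=\min\{x,\beta'-x\}$. We have $|G|\le C\Delta$, and the first three derivatives of $\Psi_\lambda$ are bounded by $C\Delta^{-3}$. For small $\theta$, a round moves $x$ by at most $\Delta(x)/2$, so $x$ stays in $(0,\beta')$. The Taylor remainder is then $O(\theta^3)$ uniformly in $x$. The relative change in wealth has mean $\theta^2G$ and square $\theta^2G^2$. By (B.2), the expected change in $\Psi_\lambda$ is
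$$\theta^2(\lambda G(x)-1)+O(\theta^3).$$
Since $\Psi_\lambda$ is bounded below, summing over rounds gives
$$\liminf_N\frac1N\sum_{i<N}\mathbb E\,G(x_i)\ge\frac1\lambda-O(\theta).$$

Expanding (A.2), the vote is $2\theta(\rho G-1)+O(\theta^2)$. Its long-run mean is at least $2\theta(\rho/\lambda-1)-O(\theta^2)$, which is positive for small $\theta$. This is a pump of width $\beta'$, and for small $\theta$ its multipliers lie in $[e^{-\delta},e^\delta]$. Proposition C.1 completes the proof. ∎

### B.2 Theorem 2

*Proof of (i).* Again condition on $F_t$ under $\hat P$.

For forward KL, (C.1) gives $\hat g=\rho\,\mathbb Eg$. Let $\omega=\rho_{\rm fwd}(\beta)$ and $\Phi(x)=\sin\omega x$. Let $D_v$ be the change in $\Phi(x_t)$ caused by token $v$, and put $\mathcal B_v=\Phi'(x_t)g_v-D_v$. By Lemma C.3,
$$\begin{aligned}\mathbb E[\Phi(x_{t+1})-\Phi(x_t)]&=\sum_vp_v\big(-\mathbb E\mathcal B_v+\rho\,\mathbb Eg_v\,\mathbb ED_v\big)\\&\le-(1-\rho/\omega)\sum_vp_v\,\mathbb E\mathcal B_v\le-C^{-1}\mathbb E\chi_t.\end{aligned}$$
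Apply Lemma C.2 with $\Psi=-\Phi$ and no exceptional stages.

For reverse KL, put $\zeta_v=\log(1+g_v)$ and $\mu_v=\mathbb E\zeta_v\in[-\beta,\beta]$. By (C.1), $\hat p_v=p_ve^{\rho\mu_v}/S$, where the normalizer satisfies $S\le1$ by Jensen's inequality.

The function $L(\mu)=\log\int_0^1e^{\mu y}dy$ is convex with $L(0)=0$. So $L(\mu)/\mu$ is increasing, and it equals $\rho_{\rm rev}\in(0,\frac12)$ at $\mu=-\beta$. For either sign of $\mu\ge-\beta$, this gives $\mu e^{\rho_{\rm rev}\mu}\le e^\mu-1$. Therefore
$$e^\mu-1-\mu e^{\rho\mu}\ge\mu(e^{\rho_{\rm rev}\mu}-e^{\rho\mu})\ge(\rho_{\rm rev}-\rho)e^{-\beta}\mu^2.$$
Also $\mathbb Ee^{\zeta_v}-e^{\mu_v}\ge\frac12e^{-\beta}\operatorname{Var}\zeta_v$. Using $\sum_vp_v(\mathbb Ee^{\zeta_v}-1)=0$, we get
$$\begin{aligned}\mathbb E[x_t-x_{t+1}]&=\frac1S\sum_vp_v\big[(\mathbb Ee^{\zeta_v}-e^{\mu_v})+(e^{\mu_v}-1-\mu_ve^{\rho\mu_v})\big]\\&\ge C^{-1}\sum_vp_v\,\mathbb E\zeta_v^2\ge C^{-1}\mathbb E\chi_t.\end{aligned}$$
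Apply Lemma C.2 with $\Psi(x)=-x$. ∎

*Proof of (ii).* Apply Proposition C.2 or C.3 with width $\beta-1$ and factor $(1+r)/2$. For large $\beta$, the resulting pump has privilege probability below $r\rho_\circ(\beta)$, so it is also a pump for $\rho$. Now apply Proposition C.1. ∎

### B.3 Theorem 3

*Proof.* Under teacher collection, the law of $(X,h_t)$ has density $1-\rho+\rho Z_t\in[e^{-\beta},e^\beta]$ with respect to $P_0$. Its conditional density given $F_t$ is therefore at most $e^{2\beta}$. Under ON with perfect recall, the density is a function of $F_t$, so the conditional density is one.

In each case the label has $\tilde g\in\{0,g\}$. Lemma C.1 gives
$$\mathrm{KL}(p\|\hat p)\le\sum_v\frac{p_v\hat g_v^2}{1+\hat g_v}\le e^{2\beta}\|\hat g\|^2\le C\,\mathbb E_0[\chi_t\mid F_t].$$
The chain rule and (A.1) yield $\mathrm{KL}(P_0\|\hat P)\le C\mathcal D$. ∎

## C SUPPORTING LEMMAS AND PROPOSITIONS

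### C.1 Local fits and potentials

**Lemma C.1 (Local fit).** *Let $p$ be a positive probability vector. Let $\tilde q_v=p_v(1+\tilde g_v)$ be a random probability vector with $|\log(1+\tilde g_v)|\le\gamma\le\beta$, and suppose $\mathbb E\|\tilde g\|^2\le\sigma^2$. Then $\mathbb ED_f(\tilde q\|\cdot)$ has a unique minimizer $\hat p_v=p_v(1+\hat g_v)$, characterized by*
$$\mathbb E\,\ell(\tilde q_v/\hat p_v)\ \text{ does not depend on }v.\tag{C.1}$$
*Moreover, with $C=C(f,\beta)$,*
$$|\log(1+\hat g_v)|\le2\gamma,\qquad\|\hat g\|\le C\sigma,\qquad\|\hat g-\mathbb E\tilde g\|\le C\gamma\sigma.$$

*Proof.* The objective is strictly convex, with partial derivatives $-\mathbb E\ell(\tilde q_v/\hat p_v)$. So (C.1) characterizes its minimizer.

For $y>0$, let $m_v(y)$ solve $\mathbb E\ell((1+\tilde g_v)/m_v)=\ell(y)$. It is continuous in $y$ and lies in $[e^{-\gamma}/y,e^\gamma/y]$. Hence some $y\in[e^{-\gamma},e^\gamma]$ gives $\sum_vp_vm_v=1$. This proves existence and the first bound.

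Multiply (C.1) by $p_v\hat g_v$ and sum to get $\sum_vp_v\hat g_v\mathbb E\ell(\tilde q_v/\hat p_v)=0$. On the compact range involved, $\ell'$ is bounded above and away from zero. Thus
$$C^{-1}\|\hat g\|^2\le-\sum_vp_v\hat g_v\,\ell\Big(\frac1{1+\hat g_v}\Big)\le C\sum_vp_v|\hat g_v|\,\mathbb E|\tilde g_v|\le C\|\hat g\|\sigma.$$

Finally, $\mathbb E\ell(\tilde q_v/\hat p_v)=\mathbb E\tilde g_v-\hat g_v+e_v$ with $|e_v|\le C\gamma(\mathbb E|\tilde g_v|+|\hat g_v|)$. The left side is constant in $v$, and $\mathbb E\tilde g-\hat g$ has $p$-mean zero. So $\hat g-\mathbb E\tilde g$ equals $e$ minus its $p$-mean, and its norm is at most $\|e\|\le C\gamma\sigma$. ∎

**Lemma C.2 (A potential implies stability).** *Let $\Psi\in C^2[0,\beta]$ and $\kappa>0$, and let $\mathcal E$ be a set of at most $k$ stages. Put $\Delta_t=\Psi(x_{t+1})-\Psi(x_t)$. If the ON fit satisfies $\mathbb E_{\hat P}\Delta_t\ge\kappa\,\mathbb E_{\hat P}\chi_t$ for all $t\notin\mathcal E$, then $\mathrm{KL}(\hat P\|P_0)\le C\mathcal D$, with $C=C(f,\beta,\Psi,\kappa,k)$.*

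*Proof.* The chain rule and Lemma C.1 give a constant $C_1$ such that
$$\mathrm{KL}(\hat P\|P_0)\le C_1\sum_t\mathbb E_{\hat P}\chi_t\le\mathbb E_{\hat P}\Gamma,$$
where
$$\Gamma=\frac{C_1}{\kappa}\Big(\Psi(x_K)-\Psi(x_0)-\sum_{t\in\mathcal E}\Delta_t\Big)+C_1\sum_{t\in\mathcal E}\chi_t.$$
The entropy inequality states that $\mathbb E_{\hat P}[2\Gamma]\le\mathrm{KL}(\hat P\|P_0)+\log\mathbb E_0e^{2\Gamma}$. Combining the two gives $\mathrm{KL}(\hat P\|P_0)\le\log\mathbb E_0e^{2\Gamma}$.

For $i\le t$,
$$\Psi(x_t)-\Psi(x_i)=\Psi'(x_i)\frac{Z_t-Z_i}{Z_i}+O\big((Z_t-Z_i)^2\big).$$
The first term has $P_0$-mean zero, and $\mathbb E_0(Z_t-Z_i)^2\le\mathcal D$. So each such difference is bounded, with absolute mean and second moment at most $C\mathcal D$. By (A.1), the same holds for each $\chi_t$. The variable $\Gamma$ combines at most $2k+1$ of these terms. Therefore
$$\mathbb E_0e^{2\Gamma}\le1+2\mathbb E_0\Gamma+C\,\mathbb E_0\Gamma^2\le1+C\mathcal D.\qquad∎$$

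### C.2 From a pump to a lookup instance

**Proposition C.1 (A pump implies collapse).** *If $(f,\rho)$ admits a pump of width $\beta'<\beta$, then ON collapses at strength $\beta$. If the pump's multipliers lie in $[e^{-\delta},e^\delta]$, the teachers can be taken $(\delta,2)$-gradual.*

*Proof.* The hypothesis on multipliers always holds with $\delta=\beta$, so we may assume it. Fix $\varepsilon\in(0,\frac12)$. Put
$$u=1/M,\qquad V_-=1+(e^\beta-1)u,\qquad V_+=1+(e^\beta-1)(1-u).$$
Choose $M$ so that $u\le\varepsilon$ and $V_+/V_->e^{\beta'}$. Rescale the pump's wealth to lie in $(V_-,V_+)$.

**The base model.** Let $K=n+2$. At each stage $t<n$, the type and earlier bits determine a tag $j\in\{0,\dots,J\}$. The base model makes the correct report, with a bit $\xi_t\sim\mathrm{Bernoulli}(b_j)$, where $b_0=\frac12$.

The type and bits also determine numbers $c_0,\dots,c_n\in(0,1]$. Given the task, these will form a martingale under the base model and will not move under tag $0$.

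At stage $n$ the tag is $c_n$. The base model makes the last report with probability $c_n$ and otherwise answers uniformly. At stage $n+1$ there is no tag. The base model answers $Y$ with probability $1-u$ and is otherwise uniform on wrong answers.

Thus $c_t$ is the base model's conditional completion probability, and the answer teacher has
$$V(X,h_t)=V_-+(V_+-V_-)c_t\qquad(t\le n).$$
The teacher completes with conditional probability $c_tV_+/V(X,h_t)\ge c_t$.

A prefix with tag $j\ge1$ casts the vote (A.2), where $q$ is the teacher's probability of bit one. All votes are bounded in absolute value by a constant $\Lambda$, since teacher ratios lie in $[e^{-\beta},e^\beta]$. Let $\nu_0=\min_j|\nu_j(b_j)|\le\Lambda$. Choose $\kappa>0$ strictly below every coin's long-run mean vote in the pump. These constants do not depend on $\varepsilon$. Set
$$\eta=\frac{\varepsilon\nu_0}{2\Lambda},\qquad m=\Big\lceil\frac{\Lambda}{\eta\kappa}\Big\rceil,\qquad n=m\tau,$$
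with $\tau$ chosen below. Let $P^*$ be the law in which bits have mean $s_j$ under tag $j\ge1$ and are fair under tag $0$. We define three kinds of types so that $P^*$ is the ON fit.

**Drivers, of mass $\eta$.** A driver's type contains an age $A$ uniform on $\{0,\dots,N-1\}$, a random history of $A$ rounds of the pump, and the private randomness for $n$ more rounds. At stage $t$, its tag is the coin chosen in round $A+t$, and $\xi_t$ is that round's outcome. Define $c_t$ by equating $V(X,h_t)$ with the pump's wealth. Bets are fair at the prices $b_j$, so $c_t$ is a martingale under the base model. By (3.1), the teacher's probability of bit one is the pump's forecast.

Under $P^*$, the drivers at stage $t$ average over rounds $t,\dots,t+N-1$ of the pump. Once $n$ is fixed, choose $N$ so large that their mass-weighted vote is at least $\eta\kappa$ on every coin at every stage $t<n$.

**Passengers, of mass $1-\eta-\varepsilon$.** Split these into $m$ equal batches, all with $c_0=1-\varepsilon$. Batch $i$ has tag $1$ during the $i$th block of $\tau$ stages, and tag $0$ otherwise. During its block, set
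$$c_{t+1}=c_t-\theta c_t(1-c_t)(\xi_t-b_1),\qquad\theta=\min\{(s_1-b_1)/3,\ \delta/2\}.$$
This is a martingale in $(0,1)$ under the base model. The relative change in $V$ is at most $\theta$, so the teacher's log-ratio is at most $\delta$ in absolute value.

**Ballast, of mass $\varepsilon$.** These types have $c_t\equiv1$. Before stage $n$ their teacher equals the base model, so under tag $j\ge1$ they vote $\nu_j(b_j)\le-\nu_0$.

Let $U_{t,j}$ be the mass-weighted vote of drivers and passengers on coin $j$ at stage $t$, under $P^*$. Only one batch is active at a time. Hence
$$U_{t,j}\ge\eta\kappa-\Lambda/m\ge0,\qquad\sum_jU_{t,j}\le\eta\Lambda+\Lambda/m\le\varepsilon\nu_0.$$
At stage $t$, give tag $j$ to ballast of mass $U_{t,j}/|\nu_j(b_j)|$, and tag $0$ to the rest. A ballast type is a sequence of tags, drawn independently across stages in these proportions.

**The fit.** Under $P^*$, the mean vote under each tag $j\ge1$ is now zero. The lookup value is independent of the type and bits, so the mean is also zero given the full feature. This is exactly (C.1) for the bit probability $s_j$. Under tag $0$, all labels equal the base model. By induction on the stage, the ON fit generates $P^*$ on the first $n$ stages. The teacher is gradual outside stages $n$ and $n+1$.

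**Execution.** For an active passenger, the bounds $y-y^2\le\log(1+y)\le y$ for $|y|\le\frac12$ give
$$\operatorname{logit}c_{t+1}-\operatorname{logit}c_t\le-\theta(\xi_t-b_1)+\theta^2.$$
By Hoeffding's inequality, the sum of $\xi_t-b_1$ over the block is at least $2\theta\tau$, except with probability $e^{-2\tau(s_1-b_1)^2/9}$. In that case the logit falls by at least $\theta^2\tau$. Some $\tau=O(\log\varepsilon^{-1})$ therefore gives $c_n\le\varepsilon e^{-2\beta}$ with probability at least $1-\varepsilon$. The depth is $O(\varepsilon^{-1}\log\varepsilon^{-1})$.

By Lemma C.1, the student continues at stage $n$ with probability at most $e^{2\beta}c_n$. Its completion is thus at most $\eta+3\varepsilon\le4\varepsilon$. Its early answers are independent of the last table, so they are correct with probability $u$. Hence $A_{\rm free}\le5\varepsilon$.

The base model has completion at least $1-2\varepsilon$ and accuracy at least $1-3\varepsilon$. It follows that $H^2(Q,P_0)\le3e^{2\beta}\varepsilon$.

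**Prediction.** At the last stage, the feature contains $Y$. The teacher strictly raises the probability of $Y$ and lowers every other probability. If $\hat p_Y\le p_Y$, some wrong answer $v$ has $\hat p_v\ge p_v$. Then
$$\mathbb E\ell(\tilde q_Y/\hat p_Y)>0\ge\mathbb E\ell(\tilde q_v/\hat p_v),$$
contradicting (C.1). So forced accuracy strictly increases. Replacing $\varepsilon$ by $\varepsilon e^{-2\beta}/5$ finishes the proof. ∎

### C.3 Large token-level changes

**Lemma C.3 (A sine inequality).** *Let $\omega=\pi/(2\beta+12)$ and $\Phi(x)=\sin\omega x$. For a random pair $(x,y)\in[0,\beta]^2$, put $g=e^{y-x}-1$, $D=\Phi(y)-\Phi(x)$ and $\mathcal B=\Phi'(x)g-D$. Then $\mathcal B\ge g^2/C(\beta)$ and $\omega\,\mathbb Eg\,\mathbb ED\le\mathbb E\mathcal B$.*

*Proof.* Put $\zeta=y-x$. Concavity of $\Phi$ and $\omega(\beta+6)=\pi/2$ give
$$\mathcal B\ge\Phi'(x)(e^\zeta-1-\zeta),\qquad\Phi'(x)\ge\omega\sin6\omega\ge12\omega^2/\pi.\tag{C.2}$$
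This proves the first claim. For the second, we may assume that $\mathbb Eg$ and $\mathbb ED$ have the same strict sign.

*Both positive.* For $\zeta>0$, we have $x\le\beta-\zeta$, so $\Phi'(x)\ge\omega\sin\omega(\zeta+6)$. Put $\lambda=\zeta/(\zeta+6)$. The ratio $\sin\lambda\vartheta/\sin\vartheta$ increases on $(0,\pi/2]$, because $\vartheta\cot\vartheta$ decreases. Hence
$$\frac{\sin\omega\zeta}{\sin\omega(\zeta+6)}\le\cos\frac{\pi(1-\lambda)}2\le1-(1-\lambda)^2\le1-\frac{\zeta}{e^\zeta-1}.$$
The second step follows from the product formula for the cosine, and the third from $(e^\zeta-1)/\zeta\ge(1+\zeta/6)^2$. By (C.2), $\mathcal B\ge\omega(e^\zeta-1)\sin\omega\zeta$. Also $D\le\sin\omega\zeta$.

Let $\zeta_+=\max\{\zeta,0\}$. Two increasing functions of one random variable have nonnegative covariance, so
$$\mathbb E\mathcal B\ge\omega\,\mathbb E[e^{\zeta_+}-1]\,\mathbb E[\sin\omega\zeta_+]\ge\omega\,\mathbb Eg\,\mathbb ED.$$

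*Both negative.* For $\zeta=-t<0$, we have $t\Phi'(x)\le|D|\le\min\{1,\omega t\}$. Using $\tanh(t/2)\le t/2$,
$$\mathcal B\ge|D|\Big(1-\frac{1-e^{-t}}t\Big)\ge\frac{|D|\,t}{t+2}.$$
So $D^2\le(1+2\omega)\mathcal B$. Also $e^\zeta-1-\zeta\ge g^2/2$ for $\zeta<0$, so (C.2) gives $g^2\le\pi\mathcal B/(6\omega^2)$. Bound each mean by the contribution of $\{\zeta<0\}$ and apply Jensen's inequality. Since $\omega<\pi/12$,
$$\omega\,\mathbb Eg\,\mathbb ED\le\sqrt{\pi(1+2\omega)/6}\;\mathbb E\mathcal B\le\mathbb E\mathcal B.\qquad∎$$

**Lemma C.4 (Returning to a target).** *Fix a coin $(b,s)$ and a target $w\in(1,e^\beta)$. From any wealth in $[2,e^\beta-1]$, the gambler can reach $w$ exactly, staying in $(1,e^\beta)$, in an expected number of rounds at most*
$$\frac{\beta+\log(s/b)}{\mathrm{KL}(\mathrm{Ber}(s)\|\mathrm{Ber}(b))}.$$
*Every head moves the wealth toward $w$ without passing it.*

*Proof.* Consider the endpoint of $(1,e^\beta)$ on the wealth's side of $w$. Let $D<D^*$ be its distances from the wealth and from $w$. Any two positive outcomes whose $b$-weighted mean is the current wealth are realized by some forecast. Bet so that heads takes $D$ to $\min\{Ds/b,D^*\}$. Tails then takes it into $[D(1-s)/(1-b),D)$.

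Let $U=\log(s/b)+\log(D^*/D)$ before arrival, and $U=0$ on arrival. Heads lowers $U$ by at least $\log(s/b)$. Tails raises it by at most $\log((1-b)/(1-s))$. So the nonnegative process $U$ has drift at most $-\mathrm{KL}(\mathrm{Ber}(s)\|\mathrm{Ber}(b))$ until arrival. It starts below $\beta+\log(s/b)$, which gives the bound. ∎

The next two strategies repeat independent, identically distributed cycles of finite mean length, with bounded votes. By the renewal–reward theorem, each is a pump once every coin has positive expected vote per cycle.

**Proposition C.2 (Forward-KL pump).** *For every $r>1$ and all sufficiently large $\beta$, forward KL admits a pump of width $\beta$ at $\rho=r\pi/(2\beta)$.*

*Proof.* Fix $J$ with $r(2J+1)>2(J+5)$. Put
$$L=\frac\beta{J+5},\qquad w_i=e^{(i+1)L}\ \ (0\le i\le J),\qquad s_j=s=e^{-L},\qquad b_j=\frac s{w_j},\qquad m=\lceil L^2\rceil.$$
After multiplication by $s(1-s)$, a vote equals $(1-\rho)b_j+\rho q-s\ge\rho q-s$.

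Let $\mu_i\propto\sin\frac{i\pi}{2J+1}$ be a probability vector on $\{1,\dots,J\}$. Summing the sines gives
$$\sum_{i=J+1-j}^{J}\mu_i=\frac{\mu_j}{2\sin\frac{\pi}{4J+2}}\ge\frac{2J+1}{\pi}\mu_j.\tag{C.3}$$
A cycle starts at wealth $w_0$, draws $I\sim\mu$, and proceeds as follows.

1. *Climb.* At wealth $W$, play coin $I$ with forecast $s/W$. Heads takes the wealth to $w_I$ and ends the climb. Tails lowers it by at most $s$. Declare failure after $\lceil L/s\rceil$ tails. The wealth is then still at least $e^L-L-1$.
2. *Descend.* For $i=I,\dots,1$, play coin $j=J+1-i$ for $m$ rounds, with $1-q=(1-b_j)e^{-L/m}$. These $m$ rounds take $w_i$ to $w_{i-1}$ if all land tails. Declare failure on any head. The wealth is then between $w_0$ and $w_i/b_j=e^{(J+4)L}$.
3. *Recover.* After a failure, return to $w_0$ with coin $1$ by Lemma C.4.

For large $\beta$, the wealth stays in $(1,e^\beta)$ and lies in $[2,e^\beta-1]$ at any failure. Failure has probability at most $e^{-L}+Jms=o(1)$. Since $\mathrm{KL}(\mathrm{Ber}(s)\|\mathrm{Ber}(b_1))\ge s(2L-1)$, recovery takes $O(1/s)$ expected rounds. Every scaled vote is at least $-s$, so recovery costs $o(1)$ per cycle.

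The climb lasts at most $1/s$ expected rounds, so it costs coin $j$ at most $\mu_j$. If $I\ge J+1-j$ and there is no failure, the descent pays coin $j$ at least
$$\rho m(1-e^{-L/m})-ms=\rho L-o(1).$$
Here $\rho L=r\pi/(2J+10)$ is constant. A failed descent costs at most $ms=o(1)$ per coin. By (C.3), the expected scaled vote on coin $j$ per cycle is at least
$$\mu_j\Big(\frac{r(2J+1)}{2(J+5)}-1\Big)-o(1)>0.\qquad∎$$

**Proposition C.3 (Reverse-KL pump).** *For every $r>1$ and all sufficiently large $\beta$, reverse KL admits a pump of width $\beta$ at $\rho=r(\log\beta)/\beta$.*

*Proof.* Fix $r'\in(1,r)$ and an integer $m$ with $mr>(m+1)r'$. Use one coin, with $b=\frac12$ and $s=1-\beta^{-r'}$. The vote is
$$\rho\operatorname{logit}q-\operatorname{logit}s\ge\rho\operatorname{logit}q-r'\log\beta.$$

A cycle starts at wealth $w=2^{-m-2}e^\beta$. Play $m$ rounds with forecast $q=1-1/w$, then one round with forecast $(2q)^{-m}/2\ge2^{-m-1}$. If all land heads, the wealth returns exactly to $w$. Otherwise the first tail leaves it in $[2,e^\beta/2]$, and we return to $w$ by Lemma C.4.

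A tail occurs with probability $O(\beta^{-r'})$, and recovery takes $O(\beta)$ expected rounds. During recovery, heads multiplies the wealth by at least $w/e^\beta$. So every forecast is at least $2^{-m-3}$, and every vote is at least $-O(\log\beta)$. Recovery therefore costs $o(1)$ per cycle.

Finally, $\operatorname{logit}(1-1/w)=\beta-O(1)$. The expected vote per cycle is thus at least
$$\big(mr-(m+1)r'-o(1)\big)\log\beta>0.\qquad∎$$
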